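# Extreme Regression Quantiles and Least Squares in the Tail Single-Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the tail single-index model, the conditional quantiles above some level depend on one linear index, which is estimated by a linear quantile regression at a high level $\tau$. We ask which coefficients this regression gives to the covariates that do not affect the tail. We consider elliptical covariates with finite variance and smooth heavy-tailed responses with bounded links, under regularity conditions on both tails. The answer depends on the extreme value indices $\gamma$ of the response and $\xi$ of the index. If the covariates are unbounded and $\gamma>\xi/(1-\xi)$, which always holds for normal covariates, then as $\tau\to1$ the regression weights all quantile levels equally. It returns the least-squares coefficients at the far edge of the design. If $\gamma<\xi/(1-\xi)$, even its limiting direction can be wrong. For bounded covariates, the coefficients are eventually zero if $\gamma<-\xi$. If $\gamma>-\xi$, the sign of an explicit constant decides between zero and shrunken least squares. In particular, the linearity condition does not give Fisher consistency. For normal covariates, we also expand the estimator at polynomial intermediate levels. When the least-squares limit is nonzero, its best rate over these levels is $n^{-\gamma/(1+2\gamma)+o(1)}$.

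*Key words and phrases:* elliptical distribution, extreme quantile, Fisher consistency, misspecification, single-index.

## 1. Introduction

In finance, insurance, and environmental science, the variables that drive ordinary outcomes need not be those that drive extreme ones. A common way to separate the two is to fit a linear quantile regression at a level close to one. Such a fit is rarely correctly specified, but one expects it to describe the tail, and to ignore a covariate that acts only on lower quantiles.

Two lines of work bear on this expectation. The first studies regression quantiles at extreme levels when the linear model is correct; see Chernozhukov (2005) and Wang et al. (2012). The second studies misspecification at a fixed level. Angrist et al. (2006) describe the regression quantile as a weighted approximation to the true quantile function, and Kato and Sasaki (2017) describe its slope as an average of local slopes. Following Li and Duan (1989), Zhu et al. (2012) show that, under a linearity condition, the slope is proportional to the index if the whole conditional distribution has a single-index form.

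Xu, Wang and Li (2022) join these lines by assuming the single-index form only above a level $\tau_c$. Their Proposition 2.1 asserts that proportionality persists at every $\tau>\tau_c$, and their procedure starts from this assertion. Related reductions are estimated by other means in Gardes (2018), Christou (2020), and Aghbalou et al. (2024). The tail single-index model makes the following question precise: *what coefficient does an extreme regression quantile give to a covariate that affects no quantile above $\tau_c$?*

Our answer adds to these works in three ways. First, the coefficient need not be zero, so the assertion above is false, even for normal covariates. Under our conditions, for normal covariates it approaches a least-squares coefficient, to which the lowest conditional decile contributes with the same weight as any other. Second, for elliptical designs in all three domains of attraction, we find the sharp threshold for this behavior and identify cases in which the assertion holds for $\tau$ near one. Third, for normal covariates, we obtain the rate of the index estimator at polynomial intermediate levels. Unlike the fixed-level representations, whose weights involve the unknown fit, our limiting weights are explicit.

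Section 2 gives a representation of the coefficients and a counterexample. Section 3 states the limit theorems, Section 4 treats the choice of level, and Section 5 works out three designs. Section 6 lists what remains open. The proofs are in the Supplementary Material that follows it.

## 2. Methodology

### 2.1 Notation and the model

Let $F(y|x)$, $S(y|x)$, $f(y|x)$, and $Q_r(x)$ be the distribution function, survival function, density, and $r$th quantile of $Y$ given $X=x\in\mathbb R^p$, where $p\ge2$. Let $\bar F(y)=P(Y>y)$, and write $E(V;A)=E(V1_A)$. The model is
$$Q_r(x)=G_r(x^T\beta_0),\qquad \tau_c<r<1. \tag{2.1}$$
Two further assumptions hold throughout.

First, $X$ is elliptical, with a finite nonsingular covariance matrix and no atom at its center. It therefore satisfies the linearity condition. By affine equivariance, we take $X$ spherical with identity covariance and $\beta_0=(1,0,\dots,0)^T$. Write $X=(Z,W)$ and $x=(z,w)$, so that $Z$ is the index and $W$ does not affect the tail. Let $\bar z\le\infty$ be the right endpoint of $Z$.

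Second, $F$ is continuously differentiable on $\mathbb R\times\mathbb R^p$, and $f$ is bounded and is positive wherever $F>0$. For each $r_1<1$, $\nabla_xQ_r(x)$ is bounded on $(0,r_1]\times\mathbb R^p$.

Because $\nabla_wQ_r=0$ for $r\ge\tau_c$, the constant $L=\sup_{r,x}\|\nabla_wQ_r(x)\|$ is finite. Put $\bar q=\sup_xQ_{\tau_c}(x)$. For $y>\bar q$, the functions $S$ and $f$ do not depend on $w$, and we write $S(y|z)$ and $f(y|z)$.

For an affine function $\ell(x)=u+sz+b^Tw$, let $\beta=(s,b)$ and $A=\{Y>\ell(X)\}$. The regression quantile $\ell_\tau$, with coefficients $u_\tau$ and $\beta_\tau=(s_\tau,b_\tau)$, is any minimizer of $E\{\rho_\tau(Y-\ell(X))-\rho_\tau(Y)\}$, where $\rho_\tau$ is the check loss. With $\epsilon=1-\tau$, it satisfies
$$P(A)=\epsilon,\qquad E(X;A)=0. \tag{2.2}$$
Our object is $b_\tau$.

### 2.2 The levels that a regression quantile averages

Let $\omega_p$ be the area of the unit sphere, and define
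$$H(x)=\omega_p^{-1}E(\|X\|^{2-p};\|X\|>\|x\|),\qquad M(z)=E(Z;Z>|z|).$$
Then $H$ is a radially nonincreasing probability density with marginal density $M$. It is a spherical version of the zero-bias transform of Goldstein and Reinert (1997), and it is the density of $X$ when $X$ is normal.

The true level of $\ell$ at $x$ is $r_\ell(x)=F(\ell(x)|x)$. Put
$$D(\ell)=\int f(\ell(x)|x)H(x)\,dx,\qquad N(\ell)=\int \nabla_wQ_r(x)\big|_{r=r_\ell(x)}\,f(\ell(x)|x)H(x)\,dx .$$

**Proposition 2.1.** *For every affine $\ell$, $E(W;A)=N(\ell)-bD(\ell)$. Consequently, $b_\tau=N(\ell_\tau)/D(\ell_\tau)$ and $\|b_\tau\|\le L$ for every $\tau$.*

The proof uses Stein's identity, as Brillinger (1983) did for least squares. Thus $b_\tau$ averages quantile effects taken at many levels. Let $\Pi_\tau$ be the distribution of these levels, that is, the law of $r_{\ell_\tau}(x)$ under the density $f(\ell_\tau(x)|x)H(x)/D(\ell_\tau)$.

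Averaging uniformly over the levels on a slice $\{Z=z\}$, with $|z|<\bar z$, gives
$$\theta(z)=\frac1{M(z)}\int_0^1\!\!\int\nabla_wQ_r(z,w)H(z,w)\,dw\,dr .$$
This is the least-squares coefficient on that slice: almost surely on the set where $E(|Y|\mid Z)<\infty$,
$$\theta(Z)=\operatorname{Cov}(W|Z)^{-1}\operatorname{Cov}(W,Y|Z). \tag{2.3}$$

**Example 1.** Let $\gamma(\cdot)$ be continuously differentiable, with a bounded derivative and a positive infimum. Suppose that it attains its maximum exactly on an interval $[z_1,z_2]$, where $0<z_1<z_2<\bar z$. Set
$$Q_r(x)=(1-r)^{-\gamma(z)}+\log r-(\tau_c-r)_+^2\log(1+e^{-w_1}).$$
Then (2.1) holds, and so does the smoothness assumption, because $\partial_rQ_r\ge1$. We have $\partial_{w_1}Q_r=(\tau_c-r)_+^2/(1+e^{w_1})$. By the symmetry of $H$, for every design and every $z$,
$$\theta(z)=\theta=(\tau_c^3/6,0,\dots,0)^T.$$

**Proposition 2.2.** *In Example 1 with $\bar z=\infty$, there is no $\tau\in(0,1)$ at which $\beta_\tau$ is a nonzero multiple of $\beta_0$.*

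Lemma 2 below shows that $\beta_\tau\ne0$ for $\tau$ near one, so this contradicts Proposition 2.1 of Xu et al. (2022).

**Remark 1.** The argument of Li and Duan (1989) uses $E(W|Z,Y)=0$. Model (2.1) gives this only where $Y>Q_{\tau_c}(X)$, and the fitted hyperplane need not stay above $Q_{\tau_c}$.

## 3. Theoretical properties

We use the following conditions.

**C1.** $Z$ is in a maximum domain of attraction, with extreme value index $\xi$.

**C2.** $\bar q<\infty$, and $\inf_xS(y|x)>0$ for each $y$. As $y\to\infty$, $yf(y|z)/S(y|z)\to1/\gamma(z)$ uniformly in $z$, where $\gamma(\cdot)$ is bounded away from zero and infinity.

**C3.** As $y\to\infty$, the law of $X$ given $Y>y$ converges to that of some $(Z^\circ,W^\circ)$, with $E(\|X\|^2|Y>y)$ bounded and $m=EZ^\circ>0$. Moreover, $\sup_{-\bar z<z\le0}S(y|z)=O\{\bar F(y)\}$.

**C4.** If $\bar z=\infty$, then for each $r$, $\sup_w\|\nabla_wQ_r(z',w)-\nabla_wQ_r(z,w)\|\to0$ as $z\to-\infty$ and $z'/z\to1$.

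Condition C1 covers the usual elliptical families, and finite variance forces $\xi\le1/2$. Condition C2 is a uniform von Mises condition, with links that are bounded at high levels. Condition C3 says that large responses favor the positive side of the index. It allows a constant $\gamma(\cdot)$, and it allows $Z^\circ$ to be degenerate, as is common when $\gamma(\cdot)$ varies (Yang, 2025). Condition C4 excludes rapid oscillation at the edge of the design. Example 1 satisfies C2–C4, because $S(y|z)\sim y^{-1/\gamma(z)}$ uniformly; the limit in C3 is the law of $X$ given $Z\in[z_1,z_2]$.

Let $\gamma=\operatorname{ess\,sup}\gamma(Z)$, which is the extreme value index of $Y$, and let $\alpha=1/\gamma$. With $\xi_\pm=\max(\pm\xi,0)$, put
$$\zeta=\frac{\xi_+}{1-\xi_+},\qquad \gamma_c=\xi_-+\zeta .$$
Thus $\gamma_c=|\xi|$ for $\xi\le0$, and $\gamma_c=\xi/(1-\xi)$ for $\xi>0$. Define
$$J=E\{Z^\circ(1+Z^\circ/\bar z)^{-\alpha}\}\in[-\infty,\infty),\qquad B=\frac{\alpha}{\bar z}E\{(W_1^\circ)^2(1+Z^\circ/\bar z)^{-\alpha-1}\}.$$
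For unbounded designs, $J=m>0$ and $B=0$.

**Theorem 1.** *Suppose that C1–C4 hold, $\gamma>\gamma_c$, and $J>0$. Then $B<\infty$. Let $\lambda=J/(J+B)$ and $t_\tau=u_\tau/s_\tau$. As $\tau\to1$, we have $s_\tau=\epsilon^{-(\gamma-\zeta)+o(1)}$, $t_\tau\to\bar z$ from below, and*
$$\Pi_\tau\Rightarrow\lambda\,\mathrm{Unif}(0,1)+(1-\lambda)\delta_1,\qquad b_\tau=\lambda\,\theta(-t_\tau)+o(1).$$
*In particular, $\lambda=1$ when the design is unbounded.*

**Remark 2.** By (2.2), the observations above the hyperplane must have covariate mean zero, whereas the largest responses have mean near $m\beta_0$. To restore the balance, the hyperplane descends below ordinary observations at the opposite edge of the design. There it cuts steeply through the whole conditional distribution, and so meets every level with equal weight. Its direction still tends to $\beta_0$, but only because $s_\tau\to\infty$.

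The next result shows that the threshold $\gamma_c$ and the sign condition on $J$ are sharp.

**Theorem 2.** *Suppose that C1–C3 hold.*

*(i) Let $\xi<0$ and $\gamma<\gamma_c$, or let $\gamma>\gamma_c$ and $J<0$. Then $\Pi_\tau\Rightarrow\delta_1$, and $\beta_\tau$ is a nonzero multiple of $\beta_0$ for all $\tau$ close enough to one.*

*(ii) Let $\xi>0$ and $\gamma<\gamma_c$. Then $\beta_\tau\to0$. In Example 1, the angle between $\beta_\tau$ and the line spanned by $\beta_0$ stays bounded away from zero as $\tau\to1$.*

Now let $(\hat u,\hat s,\hat b)$ be a sample regression quantile at level $\tau=\tau_n$, computed from $n$ independent observations. Let $k=n\epsilon$, let $U_\tau$ be the $\tau$th quantile of $Y$, and put
$$\sigma_\tau=\frac{U_\tau}{\sqrt{2\log(1/\epsilon)}},\qquad \theta_\tau=\theta\big(-\sqrt{2\log(1/\epsilon)}\big).$$

**Theorem 3.** *Suppose that $X$ is normal, C2–C4 hold, and $n^\eta\le k\le n^{1-\eta}$ for some $\eta>0$. Then $\hat s/\sigma_\tau\to1$ in probability, and*
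$$\frac{\hat b}{\hat s}=\frac{\theta_\tau+o_p(1)}{\sigma_\tau}+\frac1{mk}\sum_{i=1}^nW_i1(Y_i>U_\tau)+o_p(k^{-1/2}),$$
*where $k^{-1/2}\sum_iW_i1(Y_i>U_\tau)\Rightarrow\mathcal N(0,I_{p-1})$.*

**Remark 3.** Up to the factor $1/m$, the random term is the average of $W$ over the largest responses. Such averages underlie the tail inverse regression of Aghbalou et al. (2024). To first order, the regression quantile has the noise of that statistic and an additional bias.

## 4. Selection of the quantile level

In the setting of Theorem 3, suppose that $\theta_\tau\to\theta\ne0$ and $k\asymp n^\varrho$, with $0<\varrho<1$. Because $\sigma_\tau=n^{(1-\varrho)\gamma+o(1)}$, the angle between the estimated slope and $\beta_0$ is
$$n^{-\min\{(1-\varrho)\gamma,\ \varrho/2\}+o_p(1)}.$$
The best choice is $\varrho=2\gamma/(1+2\gamma)$, with exponent $\gamma/(1+2\gamma)$. For every larger $\varrho$, the fitted coefficient $\hat b$ itself converges in probability to $\theta$.

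The rule $\tau=1-cn^{-1/5}$ of Xu et al. (2022) has $\varrho=4/5$, and hence exponent $\min(\gamma,2)/5$. For $\gamma=1/3$, the rule gives exponent $1/15$, and the best choice gives $1/5$.

The loss is due to the estimator. Fix $y>\bar q$ large enough that $E(Z;Y>y)>0$. Then $E(W;Y>y)=0$, so the direction of $\sum_iX_i1(Y_i>y)$ is $\sqrt n$-consistent, by the central limit theorem. Unlike a fitted hyperplane, this threshold never enters the body of the distribution.

## 5. Examples

Table 1 applies Theorems 1 and 2 to Example 1, in which $J>0$ for every design.

Table 1: Behavior of the regression quantile in Example 1 as $\tau\to1$.

| Design | $\xi$ | $\gamma_c$ | $\gamma<\gamma_c$ | $\gamma>\gamma_c$ |
|---|---|---|---|---|
| Uniform on a ball | $-2/(p+1)$ | $2/(p+1)$ | $b_\tau=0$ eventually | $b_\tau\to\lambda\theta$ |
| Normal | $0$ | $0$ | does not occur | $b_\tau\to\theta$ |
| Student $t_\nu$, $\nu>2$ | $1/\nu$ | $1/(\nu-1)$ | wrong direction | $b_\tau\to\theta$ |

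For the ball with $\gamma=1/3$, Fisher consistency at high levels holds if $p\le4$ and fails if $p\ge6$. If $\gamma(\cdot)$ instead has a unique maximizer $v\bar z$, with $0<v\le1$, then $Z^\circ=v\bar z$ and $E(W_1^\circ)^2=\bar z^2(1-v^2)/(p+1)$. Above the threshold, this gives
$$\lambda=\frac{(p+1)\gamma v}{(p+1)\gamma v+1-v},$$
which tends to one as $p$ grows.

No bounded elliptical design avoids this effect of dimension. Comparison with a spherical cap gives $P(Z>\bar z-h)=O(h^{(p-1)/2})$, so $\gamma_c\le2/(p-1)$. The later theorems of Xu et al. (2022) assume a continuous index density bounded away from zero on its support. This corresponds to $\xi=-1$, which for elliptical designs requires $p\le3$. In that case, under C2 and C3, Theorem 2(i) restores their proposition near $\tau=1$ if $\gamma<1$, and Example 1 violates it if $\gamma>1$.

## 6. Discussion

Under the conditions of Theorem 1, a nonzero coefficient in an extreme linear quantile regression is not evidence of an effect on the tail. It can be produced entirely by the lower quantiles, and raising $\tau$ does not remove it.

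We have not treated the boundary cases $\gamma=\gamma_c$, $J=0$, and $m=0$, or unbounded links. The wrong direction in Theorem 2(ii) is shown by example; it cannot occur under a global single-index model. The sampling theory is limited to normal covariates of fixed dimension.

## Supplementary Material

Below, $c$ and $C$ are positive constants that may change, and $c_0(y)=\inf_xS(y|x)$.

### S1. Proofs for Section 2

Condition on $\|X\|$ and apply the divergence theorem to the ball of that radius. For $\psi\in C^1$ with $\nabla_w\psi$ bounded and $|\psi|\le C(1+\|w\|)$, this gives
$$E\{W\psi(X)\}=\int\nabla_w\psi(x)H(x)\,dx. \tag{S.1}$$
The same theorem, applied to the constant field $\beta_0$ on a cap, gives $\int H(z,w)\,dw=M(z)$. Taking $\psi=w_1\varphi(z)$ yields
$$E\{W_1^2\varphi(Z)\}=\int\varphi(z)M(z)\,dz, \tag{S.2}$$
first for smooth compactly supported $\varphi$, and then for all measurable $\varphi\ge0$. In particular, $\int H=1$.

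Let $\mu(x)=\int_0^{\tau_c}\{Q_r(z,w)-Q_r(z,0)\}\,dr$. Taking $\psi=\varphi(z)\mu(x)$ and using (S.2) gives $E\{W\mu(X)|Z\}=\theta(Z)E(W_1^2|Z)$. Because $E(Y|X)-\mu(X)$ depends only on $Z$, (2.3) follows.

**Proof of Proposition 2.1.** Differentiating $F(Q_r(x)|x)=r$ gives $\nabla_wS(y|x)=f(y|x)\nabla_wQ_r(x)$ at $r=F(y|x)>0$. Where $F=0$, all its first derivatives vanish. Now apply (S.1) to $\psi(x)=S(\ell(x)|x)$. Because $P(A)<1$ for $\ell_\tau$, we have $r_{\ell_\tau}>0$ on an open subset of $\{\|x\|<\bar z\}$, so $D(\ell_\tau)>0$. The rest follows from (2.2). ∎

**Proof of Proposition 2.2.** Here $f$ and $H$ are positive everywhere, and $Q_{\tau_c}$ is bounded. If $\beta_\tau\ne0$, then $\ell_\tau<Q_{\tau_c}$ on a half-space. The first coordinate of the integrand of $N(\ell_\tau)$ is positive there and nonnegative elsewhere. Hence $b_{\tau,1}>0$. ∎

### S2. Lemmas

Conditions C1–C3 hold in this section.

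**Lemma 1.** *(a) As $y\to\infty$, $S(cy|z)/S(y|z)\to c^{-1/\gamma(z)}$, uniformly in $z$ and locally uniformly in $c>0$. For some $a>0$ and all large $y$, $f(y|z)\asymp S(y|z)/y\le Cy^{-1-a}$. Given $Y>y$, $\gamma(Z)\to\gamma$ in probability. The function $\bar F$ is regularly varying with index $-\alpha$.*

*(b) Let $T$ be the inverse of $M$ on $[0,\bar z)$. For each $c>1$, as $v\to0$,*
$$T(v)=v^{-\zeta+o(1)},\qquad 1-T(cv)/T(v)=v^{\xi_-+o(1)}.$$

*(c) For $v>0$, $E(\|X\|;\|X\|>v)+\int_{\|w\|>v}H(0,w)\,dw\le CM(v/2)$.*

**Proof.** (a) Integrating the hazard rate in C2 gives the first two claims, and also $\log S(y|z)/\log y\to-1/\gamma(z)$ uniformly. Hence $P\{Y>y,\gamma(Z)<\gamma-h\}=o\{\bar F(y)\}$ for each $h>0$. Averaging the first claim given $Y>y$ gives the last.

(b) The function $M$ is continuous and strictly decreasing on $[0,\bar z)$. If $\xi>0$, Karamata's theorem shows that it is regularly varying with index $1-1/\xi$. If $\xi\le0$, then $M(t)\sim tP(Z>t)$ as $t\to\bar z$, and the auxiliary scale function of $Z$ is $o(t)$. In both cases, $M/M(0)$ is a survival function on $[0,\bar z)$ with extreme value index $\xi'=\zeta-\xi_-$. For such a law, $T(1/y)$ is regularly varying with index $\xi'_+=\zeta$, and $T(1/y)-T(c/y)$ is regularly varying with index $\xi'$ (de Haan and Ferreira, 2006, Chapter 1 and Appendix B). This proves (b).

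(c) By the definition of $H$, the integral is at most $CE(\|X\|;\|X\|>v)$. Also, $M(v/2)\ge E(Z;\|X\|>v,Z>\|X\|/2)=cE(\|X\|;\|X\|>v)$. ∎

The remaining lemmas concern arbitrary sequences of affine functions, with $\epsilon\to0$. To cover the sample as well, we relax (2.2) to
$$P(A)\sim\epsilon,\qquad E(X;A)=o(\epsilon). \tag{S.3}$$

**Lemma 2.** *Under (S.3), $\bar F(u)\asymp\epsilon$, $u=\epsilon^{-\gamma+o(1)}$, $\limsup\|\beta\|/u\le1/\bar z$, and eventually $\beta\ne0$.*

**Proof.** Because $P(A)\ge c_0(y)P\{\ell(X)\le y\}$, we have $\ell(X)\to\infty$ in probability. Now $\ell(X)$ has the law of $u+\|\beta\|Z$, so $u\to\infty$ and $\limsup\|\beta\|/u\le1/\bar z$. In particular, $\ell(x)\le Cu(1+\|x\|)$.

By (S.3), $E\{\ell(X);A\}\sim u\epsilon$. The set $\{\ell\le u/2\}$ contributes at most $uP(A)/2$. Therefore,
$$\epsilon\le CE(1+\|X\|;Y>u/2)\le C\bar F(u).$$
Conversely, for a large fixed $K$, C3 gives $P(A)\ge P\{Y>Cu(1+K),\|X\|\le K\}\ge c\bar F(u)$. Regular variation gives the order of $u$. Finally, $\beta=0$ would give $E(Z;A)\sim m\bar F(u)$, contrary to (S.3). ∎

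In Lemmas 3–5, assume that $\gamma>\gamma_c$. Fix $\chi\ge0$ and $\delta>0$ with $\chi+2\delta<\gamma-\gamma_c$, and set
$$R=\epsilon^{-\zeta-\delta},\qquad \Lambda=\epsilon^{-\chi-\zeta-2\delta}.$$
Lemma 1(b) and (c) give
$$E(\|X\|;\|X\|>R)+\int_{\|w\|>R}H(0,w)\,dw=o(\epsilon). \tag{S.4}$$
Put $t=u/s$. Call a sequence *admissible* if
$$\bar F(u)\asymp\epsilon,\qquad s>0,\qquad M(t)=O(\epsilon),\qquad \|b\|=O(\epsilon^{-\chi}).$$
Then $\liminf t\ge\bar z$, $(1+\|b\|)R=o(\Lambda)$, and eventually $\Lambda/u\le\epsilon^{\xi_-+c}$. Let
$$t_1=t(1-\Lambda/u),\qquad t_2=t(1+\Lambda/u),\qquad \ell_0(z)=u+sz,$$
so that $\ell_0(-t_1)=\Lambda$ and $\ell_0(-t_2)=-\Lambda$. Uniformly on $\Omega=\{z\ge-t_1,\|w\|\le R\}$, we have $\ell\sim\ell_0\to\infty$. Hence, uniformly on $\Omega$,
$$S(\ell(x)|x)\sim S(\ell_0(z)|z),\qquad sf(\ell(x)|x)\sim g(z):=\frac{S(\ell_0(z)|z)}{\gamma(z)(t+z)}. \tag{S.5}$$

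**Lemma 3.** *For an admissible sequence, $M(t_1)-M(t_2)=o(\epsilon)$. Moreover,*
$$I_1=E\{Z\bar F(u-sZ);K<Z\le t_1\},\qquad I_2=\int_K^{t_1}\frac{\bar F(u-sz)}{t-z}M(z)\,dz$$
*satisfy $\lim_{K\uparrow\bar z}\limsup_{\epsilon\to0}(I_1+I_2)/\epsilon=0$.*

**Proof.** Suppose that the first claim fails. Because $M(t_2)=O(\epsilon)$, along a subsequence $[M(t_2),M(t_1)]$ contains an interval $[v,cv]$, with $v\asymp\epsilon$ and $c>1$ fixed. Then
$$2\Lambda/u\ge1-t_1/t_2\ge1-T(cv)/T(v)=\epsilon^{\xi_-+o(1)},$$
a contradiction.

Next we show that, for some $\vartheta<1$ and all $K$ near $\bar z$,
$$\bar F(u-sz)\le C\epsilon M(z)^{-\vartheta},\qquad K\le z\le t_1,\quad z<\bar z. \tag{S.6}$$
Choose $h>0$ with $(\xi_-+h)(\alpha+h)<1$, which is possible because $\gamma>\xi_-$. If $M(z)\ge2M(t)$, then $t\ge T\{M(z)/2\}$, and Lemma 1(b) gives $1-z/t\ge M(z)^{\xi_-+h}$. Potter's bound, $\bar F(u-sz)\le C\bar F(u)(1-z/t)^{-\alpha-h}$, now gives (S.6). If $M(z)<2M(t)$, then $M(z)\le C\epsilon$. For some $h'\in(0,1)$, we then have
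$$\bar F(u-sz)\le\bar F(\Lambda)\le\epsilon^{h'}\le C\epsilon M(z)^{h'-1}.$$
Take $\vartheta$ to be the larger of $(\xi_-+h)(\alpha+h)$ and $1-h'$.

By Fubini's theorem and the bound $\int_y^\infty\bar F(v)\,dv/v\le C\bar F(y)$ for large $y$,
$$I_2\le CE[Z\bar F\{u-s(Z\wedge t_1)\};Z>K].$$
Thus (S.6) bounds both $I_1$ and $I_2$ by
$$C\epsilon E\{ZM(Z)^{-\vartheta};Z>K\}=C\epsilon\int_0^{M(K)}v^{-\vartheta}\,dv.\qquad∎$$

The next lemma locates the place where the hyperplane crosses the body. Let $J(\kappa)=E\{Z^\circ(1+\kappa Z^\circ)^{-\alpha}\}$. This function is nonincreasing on $[0,1/\bar z]$, and $J(1/\bar z)=J$.

**Lemma 4.** *Suppose that (S.3) holds and $\|b\|=O(\epsilon^{-\chi})$. Then the sequence is admissible, and $M(t)/\bar F(u)\to J(\kappa)$ along every subsequence on which $1/t\to\kappa$. If $J>0$, then $t\to\bar z$ from below and $M(t)\sim J\bar F(u)$. If $\bar z=\infty$, then also $\bar F(u)\sim\epsilon$.*

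**Proof.** On $\|w\|\le R$, we have $|b^Tw|\le\Lambda=o(u)$. If $s\le0$ along a subsequence, (S.4) and C3 give
$$E(Z;A)\ge E(Z_+;Y>u+\Lambda)-E(Z_-;Y>u-\Lambda)-o(\epsilon)=\{m+o(1)\}\bar F(u),$$
contrary to (S.3). So $s>0$. Then $\ell\le0$ on $\{z\le-t,\ b^Tw\le0\}$, and symmetry gives
$$\tfrac12c_0(0)M(t)\le E(Z_-;A)=E(Z_+;A)+o(\epsilon)\le E(Z_+;Y>u-\Lambda)+o(\epsilon)=O(\epsilon).$$
This proves admissibility, and shows that $E(|Z|;A)=O(\epsilon)$.

Let $1/t\to\kappa$, and fix $0<K<\bar z$. On $z\ge-K$, the ratio $S(\ell_0(z)|z)/S(u|z)$ is bounded and tends locally uniformly to $(1+\kappa z)^{-1/\gamma(z)}$. By the last part of C3, $Z^\circ$ has no negative atoms. Hence (S.4), (S.5), Lemma 1(a), and uniform integrability give
$$E(Z;A,Z\ge-K)/\bar F(u)\to E\{Z^\circ(1+\kappa Z^\circ)^{-\alpha};Z^\circ\ge-K\}.$$
By C3, the range $-t_1\le Z<-K$ contributes at most $CI_1+o(\epsilon)$ in absolute value. Letting $K\uparrow\bar z$ shows that $J(\kappa)$ is finite and that
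$$E(Z;A,Z\ge-t_1)=J(\kappa)\bar F(u)+o(\epsilon).$$

On $\{z\le-t_2,\|x\|\le R\}$, we have $\ell\le-\Lambda/2$, whereas $Q_r(x)\ge Q_r(0)-CR$ for each fixed $r$. Because $R=o(\Lambda)$, $S(\ell(x)|x)\to1$ uniformly there. Lemma 3 and (S.4) therefore give
$$E(Z;A,Z<-t_1)=-M(t)+o(\epsilon).$$
Adding the last two displays and using (S.3) proves the stated limit.

If $J>0$, every such limit is at least $J$. Then $M(t)>0$, so $t<\bar z$ and $\kappa=1/\bar z$.

If $\bar z=\infty$, then $P(A,|Z|>K)\le C\epsilon/K$. Also, $P(A,|Z|\le K)/\bar F(u)\to P(|Z^\circ|\le K)$ at continuity points $K$. Letting $K\to\infty$ gives $\bar F(u)\sim\epsilon$. ∎

**Lemma 5.** *Assume C4, and consider an admissible sequence with $M(t)\asymp\epsilon$. Let $\Gamma(dx)=sf(\ell(x)|x)H(x)\,dx$. Then $B<\infty$ and, for each $r_1\in(0,1)$,*
$$\Gamma\{r_\ell\le r_1\}=r_1M(t)+o(\epsilon),$$
$$sN(\ell)=M(t)\theta(-t)+o(\epsilon),\qquad sD(\ell)=M(t)+B\bar F(u)+o(\epsilon).$$

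**Proof.** By Lemma 1(b), $t\to\bar z$ and $t=\epsilon^{-\zeta+o(1)}$. Thus $t_2\le R$ eventually, and $s=u/t\to\infty$.

*Levels up to $r_1$.* For $r\le r_1$, the function $z\mapsto\ell(z,w)-Q_r(z,w)$ has derivative $s+O(1)$, uniformly. It therefore has a unique zero $z_r(w)$, which is the unique point with $r_\ell(z,w)=r$. Implicit differentiation gives $\partial_rz_r=1/\{f\,(s-\partial_zQ_r)\}$. The set $\{r_\ell=0\}$ has no $\Gamma$-mass. So in the coordinates $(r,w)$, the restriction of $\Gamma$ to $\{r_\ell\le r_1\}$ is
$$\{1+O(1/s)\}H(z_r(w),w)\,dr\,dw. \tag{S.7}$$

Let $\|w\|\le R$. Because $\ell(-t_1,w)\ge\Lambda/2>\sup_xQ_{r_1}(x)$, we have $z_r(w)<-t_1$ for all $r\le r_1$. For each fixed $r$, eventually $\ell(-t_2,w)\le-\Lambda/2<Q_r(-t_2,w)$, so $z_r(w)>-t_2$. Both $H(z_r(w),w)$ and $H(-t,w)$ then lie between $H(t_2,w)$ and $H(t_1,w)$. For $\|w\|>R$, both are at most $H(0,w)$. Lemma 3 and (S.4) give
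$$\int|H(z_r(w),w)-H(-t,w)|\,dw=o(\epsilon)$$
for each $r$. This integral is also $O(\epsilon)$ uniformly in $r\le r_1$.

For each $r$, we have $\nabla_wQ_r(z_r(w),w)-\nabla_wQ_r(-t,w)\to0$, uniformly over $\|w\|\le R\wedge\bar z$. This follows from C4 if $\bar z=\infty$, and from continuity otherwise. Dominated convergence in (S.7) proves the first claim. With $r_1>\tau_c$, it also proves the second.

*Levels above $r_1$, outside $\Omega$.* On $\{r_\ell>r_1\}$, we have $\ell>y_1:=\inf_xQ_{r_1}(x)$, and $y_1\to\infty$ as $r_1\to1$ by C2. For $r_1$ near one and each $w$, Lemma 1(a) gives
$$\int sf(\ell(x)|x)1(\ell>y_1)\,dz\le Cy_1^{-a}.$$
Outside $\Omega$, either $H(x)\le H(t_1,w)$, or $\|w\|>R$ and $H(x)\le H(0,w)$. Hence this part has $\Gamma$-mass at most $Cy_1^{-a}\epsilon$.

*The set $\Omega$.* Eventually $\Omega\subset\{r_\ell>r_1\}$. Because $\int_{-t_1}^\infty g(z)\,dz\le C\Lambda^{-a}$, (S.4) and (S.5) give
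$$\Gamma(\Omega)=\{1+o(1)\}\int_{-t_1}^\infty g(z)M(z)\,dz+o(\epsilon).$$
The range $z<-K$ contributes at most $CI_2$. By (S.2), the range $z\ge-K$ contributes
$$\bar F(u)\,E\left[\frac{W_1^2\,1(Z\ge-K)}{\gamma(Z)(t+Z)}\,\frac{S(\ell_0(Z)|Z)}{S(u|Z)}\ \middle|\ Y>u\right].$$
If $\bar z=\infty$, this expectation is $O(1/t)$ by C3. Otherwise, it tends to the expression defining $B$, restricted to $Z^\circ\ge-K$. Letting $K\uparrow\bar z$ and using Lemma 3 shows that $B<\infty$ and $\Gamma(\Omega)=B\bar F(u)+o(\epsilon)$.

Adding the three parts and letting $r_1\to1$ proves the third claim. ∎

### S3. Proof of Theorem 1

Proposition 2.1 allows us to apply Lemma 4 to $\ell_\tau$ with $\chi=0$. It gives $t_\tau\to\bar z$ from below and $M(t_\tau)\sim J\bar F(u_\tau)\asymp\epsilon$. The order of $s_\tau$ follows from Lemmas 1(b) and 2. By Lemma 5,
$$s_\tau D(\ell_\tau)\sim(J+B)\bar F(u_\tau).$$
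Dividing the other two conclusions of that lemma by this one gives $\Pi_\tau[0,r_1]\to\lambda r_1$ for each $r_1<1$, and $b_\tau=\lambda\theta(-t_\tau)+o(1)$. ∎

### S4. Proof of Theorem 2

We omit the subscript $\tau$.

(i) In both cases $\bar z<\infty$. It suffices to prove that
$$\min_{\|x\|\le\bar z}\ell(x)=u-\|\beta\|\bar z\to\infty.$$
Indeed, $r_\ell$ then tends to one uniformly on this ball, so eventually $N(\ell)=0$ and $b=0$. Lemma 2 gives $\beta\ne0$.

Let $\gamma<-\xi$, and suppose that $u-\|\beta\|\bar z\le y$ along a sequence, for a fixed $y$. Then $\|\beta\|\to\infty$, and $\|\beta\|\le\epsilon^{-\gamma+o(1)}$ by Lemma 2. By C1,
$$\epsilon\ge c_0(y+1)P(Z>\bar z-1/\|\beta\|)=\|\beta\|^{1/\xi+o(1)}\ge\epsilon^{\gamma/|\xi|+o(1)},$$
which is impossible.

Let instead $\gamma>\gamma_c$ and $J<0$. By Lemma 4, every limit point $\kappa$ of $1/t$ has $J(\kappa)\ge0$. Thus $\limsup1/t<1/\bar z$, and on the ball $\ell\ge u(1-\bar z/t)-L\bar z\to\infty$.

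(ii) Put $e=\beta/\|\beta\|$, and now let $t=u/\|\beta\|$, which tends to infinity by Lemma 2. By (2.2),
$$c_0(0)M(t)\le E\{(e^TX)_-;A\}=E\{(e^TX)_+;A\}\le E(\|X\|;Y>u)=O(\epsilon).$$
Hence $t\ge\epsilon^{-\zeta+o(1)}$, and $\|\beta\|\le\epsilon^{\zeta-\gamma+o(1)}\to0$.

Fix $0<h<1/2$. On $\|x\|\le ht$, we have $|\ell/u-1|\le h$, so $|S(\ell(x)|x)/S(u|z)-1|\le Ch$. By C3,
$$E(X;A,\|X\|\le ht)=m\bar F(u)\beta_0+O(h\epsilon)+o(\epsilon), \tag{S.8}$$
with an implied constant that does not depend on $h$. For one small $h$, (2.2) then forces $E(\|X\|;\|X\|>ht)\ge c\epsilon$. Lemma 1(c) and the regular variation of $M$ give $M(t)\asymp\epsilon$.

Consider Example 1, and suppose that $e\to\pm\beta_0$ along a sequence. Define
$$\pi(x)=1(\pm z<-t)\{1-\tau_c1(w_1<0)\}.$$
Then $S(\ell(x)|x)-\pi(x)\to0$ uniformly when $x/t$ ranges over a compact set that avoids the hyperplanes $\{\pm z=-1\}$ and $\{w_1=0\}$. To see this, note that $\ell\to\infty$ where $\pm z>-t$. Where $\pm z<-t$, we have $\ell\to-\infty$ and $|\ell|=O(u)=o(t)$. For fixed $r$, the quantile $Q_r(x)$ stays bounded if $w_1>0$ or $r\ge\tau_c$, and is at most $-c_rt$ otherwise.

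Fix $K>1$. Given $\|X\|/t\in[h,K]$, thin neighborhoods of the two hyperplanes have uniformly small probability. The region $\|X\|>Kt$ is controlled by Lemma 1(c) and regular variation. Letting the neighborhoods shrink and then $K\to\infty$, we obtain
$$E(W_1;A,\|X\|>ht)=E\{W_1\pi(X)\}+o(\epsilon).$$
By symmetry,
$$E\{W_1\pi(X)\}=\tau_cE\{(W_1)_-;Z>t\}\ge cE(\|X\|;\|X\|>2t)\ge cM(2t)\ge c\epsilon,$$
where $c$ does not depend on $h$. With (S.8) and a small $h$, this gives $E(W_1;A)>0$, contrary to (2.2). ∎

### S5. Proof of Theorem 3

Here $\gamma_c=0$, $J=m$, and $B=0$. Also, $M$ is the standard normal density, and $D(\ell)=Ef(\ell(X)|X)$. Let $\hat A$ and $A_\tau$ be the exceedance events of $\hat\ell$ and $\ell_\tau$, and let $P_n$ be the empirical measure. In population expectations, $\hat\ell$ is held fixed.

*Step 1: the estimator nearly solves (2.2).* We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). It implies that, with probability tending to one, all sets $V$ in a fixed VC class satisfy
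$$|P_n(V)-P(V)|\le C\big\{\sqrt{P(V)\log n/n}+\log n/n\big\}.$$
Apply this to the sets $V\cap\{\pm X_j>v\}$, and integrate over $0\le v\le3\sqrt{\log n}$. With probability tending to one, no observed coordinate exceeds this range in absolute value, and the population remainder is $o(1/n)$. Writing $\tilde X=(1,X)$, we obtain
$$\|(P_n-P)\tilde X1_V\|\le(\log n)^2\big\{\sqrt{P(V)/n}+1/n\big\} \tag{S.9}$$
for all half-spaces $V$ in $(x,y)$ and all differences of two half-spaces.

Almost surely, at most $p+1$ observations lie on $\hat\ell$. The subgradient condition therefore gives
$$P_n\tilde X1_{\hat A}=\epsilon P_n\tilde X+O_p(\sqrt{\log n}/n)=(\epsilon,0)+o_p(\sqrt k/n). \tag{S.10}$$
Put $d=\eta/3$. By (S.9) and (S.10), with probability tending to one, $P(\hat A)\le2\epsilon$ and $\hat\ell$ belongs to
$$\mathcal L_n=\{\ell:\ \|E(\tilde X;A)-(\epsilon,0)\|\le\epsilon^{1+d}\}.$$

*Step 2: expansion on $\mathcal L_n$.* Every sequence from $\mathcal L_n$ satisfies (S.3). By Lemma 2, $\ell/u\to1$ uniformly on compact sets, so C3 and Lemma 1(a) give $D(\ell)\ge c\epsilon/u$. Proposition 2.1 then gives
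$$\|b\|\le L+C\epsilon^du=O(\epsilon^{-\chi})$$
for some $\chi\in[0,\gamma)$. Thus Lemmas 4 and 5 apply. Because the sequence is arbitrary, uniformly on $\mathcal L_n$ we have
$$u\sim U_\tau,\qquad t\sim\sqrt{2\log(1/\epsilon)},\qquad s\sim\sigma_\tau,\qquad sD(\ell)\sim m\epsilon,\qquad \frac{N(\ell)}{D(\ell)}=\theta_\tau+o(1).$$
The last relation also uses C4. Proposition 2.1 and (S.10) now yield
$$\frac{\hat b}{\hat s}=\frac{\theta_\tau+o_p(1)}{\sigma_\tau}+\frac{(P_n-P)W1_{\hat A}+o_p(\sqrt k/n)}{m\epsilon\{1+o_p(1)\}}. \tag{S.11}$$

*Step 3: replacing $\hat A$ by $A_\tau$.* For $\ell\in\mathcal L_n$, let $\Delta=A\triangle A_\tau$. The coefficients of $\ell-\ell_\tau$ are $O(U_\tau)$, so
$$E(|\ell-\ell_\tau|;\Delta)=E\{(\ell-\ell_\tau)(1_{A_\tau}-1_A)\}\le CU_\tau\epsilon^{1+d}.$$
On $\Delta$, $|Y-\ell_\tau|\le|\ell-\ell_\tau|$. With $v_0=U_\tau\epsilon^{d/2}$, Markov's inequality gives
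$$P(\Delta)\le C\epsilon^{1+d/2}+\int_{-v_0}^{v_0}D(\ell_\tau+v)\,dv .$$
Because $t_\tau^2v_0/u_\tau\to0$, the functions $\ell_\tau+v$ satisfy the hypotheses of Lemma 5, uniformly in $|v|\le v_0$. The integral is therefore $O(v_0\epsilon/s_\tau)=O(\epsilon^{1+d/2}t_\tau)$, and eventually $P(\Delta)\le\epsilon^{1+d/3}$. Since $\epsilon\le n^{-\eta}$, (S.9) gives
$$(P_n-P)W(1_{\hat A}-1_{A_\tau})=o_p(\sqrt k/n).$$

*Step 4: replacing $A_\tau$ by $A_0=\{Y>U_\tau\}$.* Both events have probability $\epsilon$, and $\ell_\tau/U_\tau\to1$ uniformly on compact sets. By C3 and regular variation, $P(A_0\setminus A_\tau)=o(\epsilon)$, and hence $P(A_0\triangle A_\tau)=o(\epsilon)$.

In the notation of (S.5) for $\ell_\tau$, we have $A_\tau\subset A'\cup\{\|W\|>R\}$, where
$$A'=\{Z<-t_1\}\cup\{Z\ge-t_1,\ Y>\ell_0(Z)/2\}.$$
Lemmas 1(a) and 3, with (S.4) and (S.5), give $P(A')=O(\epsilon)$. Given $X$, the probabilities of $A'$ and $A_0$ depend only on $Z$, so each event is independent of $W$. Also, $E(\|W\|^4;\|W\|>R)=o(\epsilon)$ by normality. Thus $E(\|W\|^4;A_\tau\cup A_0)=O(\epsilon)$, and the Cauchy–Schwarz inequality gives $E(\|W\|^2;A_0\triangle A_\tau)=o(\epsilon)$.

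Chebyshev's inequality, Step 3, and $E(W;A_0)=0$ now give
$$(P_n-P)W1_{\hat A}=P_nW1_{A_0}+o_p(\sqrt k/n).$$
Given the indicators $1(Y_i>U_\tau)$, the sum $\sum_iW_i1(Y_i>U_\tau)$ is centered normal, with covariance $I_{p-1}$ times a count that is $k\{1+o_p(1)\}$. This proves the normal limit, and substitution in (S.11) proves the expansion. ∎
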